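# Inference for Directional Tail Dependence with Estimated Margins, Asymptotic Independence and Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Efficient Tail Hypothesis of Jiang, Richards, Huser and Bolin (2024) says that an extreme signal does not reveal the direction of the next extreme return. It is tested through two estimators of directional tail dependence (DTD). The existing central limit theorem covers one of them, for independent data with known margins, and its limit is a point mass under asymptotic independence. We linearize both estimators as they are computed in practice, with Hill-standardized margins and empirical thresholds. The remainder is controlled on the scale of the estimator itself, so the result remains informative under asymptotic independence. We assume radial smoothness and a law of large numbers, but no mixing. We obtain asymptotic normality, a consistent standard error, and a test of conditional symmetry that is valid for ergodic volatility models with arbitrarily long memory. For independent Pareto returns and $k$ exceedances, the exact rate is $\sqrt n/\log(n/k)$, and tests that ignore the standardization reject the true hypothesis with probability tending to one.

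*Keywords:* asymptotic independence, extremal dependence, Hill estimator, long memory, market efficiency, regular variation

## 1 Introduction

A basic question about market efficiency is whether an extreme price move predicts the direction of the next one. Jiang et al. (2024) quantify this by the DTD measure $\lambda$, and call the case $\lambda=0$ the Efficient Tail Hypothesis (ETH). They propose two estimators and prove that the first is asymptotically normal for independent observations with known margins and a deterministic threshold. They leave the theory of the second estimator open. Their data analysis uses that second estimator, on a time series, with estimated tail indices and empirical thresholds.

Limit theory for angular averages of this kind goes back to Resnick (2004) and Larsson and Resnick (2012). For independent data, estimated marginal tails are treated by Einmahl et al. (1997) and by Oesting and Wintenberger (2020), who estimate a tail index common to all margins. Rank-based margins are treated by Einmahl and Segers (2009) and, for tail dependence functions in high dimensions, by Bücher et al. (2026). For time series, Davis and Mikosch (2009) and Drees and Rootzén (2010) assume mixing. Long memory has been handled in specific models, namely Gaussian-driven stochastic volatility (Kulik and Soulier, 2011, 2013; Betken et al., 2020) and linear processes (Scheffel et al., 2026).

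These results leave out the simplest efficient market. If returns are independent, the estimators of $\lambda$ are of smaller order than $k^{-1/2}$, and a limit theorem at rate $\sqrt k$ cannot calibrate a test. Rates adapted to asymptotic independence are known for other statistics (Cai and Musta, 2020; Lalancette et al., 2021), where they are governed by joint exceedances. The DTD estimators can instead be governed by observations with one extreme and one moderate coordinate. The standardization must then be controlled far below the level at which it was fitted.

In this work, we prove an expansion that covers both estimators, three separately estimated tail indices, and both asymptotic dependence and asymptotic independence. It requires no mixing condition and no model for the memory. Three ideas in the proof come from earlier work. Indexing by scale and power perturbations appears in Oesting and Wintenberger (2020). Splitting a tail empirical process into martingale and predictable parts follows Kulik and Soulier (2011) and Betken et al. (2020). Chaining with truncation is due to Ossiander (1987). We add an envelope that shrinks with the estimator, and we centre by applying the whole estimation procedure to the predictable part.

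Section 2 recalls the DTD measure. Section 3 states the expansion, the central limit theorem and the test. Section 4 applies them to models for returns, and Section 5 concludes. All proofs are in Appendix A.

## 2 Extreme-value background

For $(x,y)\in\mathbb R^2$, write $z=(z_1,z_2,z_3)=(x^+,y^+,y^-)$. For $J\subseteq\{1,2,3\}$, let $z_J$ be $z$ with the coordinates outside $J$ set to zero. We abbreviate $\{1,2\}$ to $12$, and so on. With the Euclidean norm, put
$$h(z)=z_1(z_2-z_3)/\|z\|^2,\qquad h(0)=0.$$

**Definition 2.1 (Directional tail dependence; Jiang et al., 2024).** Let $Z=(X^+,Y^+,Y^-)$ be *balanced regularly varying*: $n\mathbb P(Z/b_n\in\cdot)\to\nu$ vaguely, where $\nu$ is homogeneous of order $-2$ and $\nu(z_j>1)=1$ for each $j$. Let $\omega^J$ follow the normalized angular measure of $Z_J$, and let $\mu_J=\mathbb E h(\omega^J)$. The DTD measure is
$$\lambda=3\mu_{123}=2(\mu_{12}+\mu_{13}).$$

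The two forms agree by Proposition 3.5 of Jiang et al. (2024). Averaging $h$ over radial exceedances in each form gives the estimators $\hat\lambda^1_n$ and $\hat\lambda^2_n$. Their Proposition 3.6 concerns i.i.d. data with known margins and a deterministic threshold with $k$ expected exceedances. Under a bias condition, it gives
$$\sqrt k(\hat\lambda_n^1-\lambda)\xrightarrow{d}N\{0,\,9\operatorname{Var}h(\omega^{123})\}.\tag{1}$$
Under asymptotic independence, $h(\omega^{123})=0$ and this limit is degenerate.

## 3 Methodology

Section 3.1 writes the estimators as functionals of a measure, and Section 3.2 gives our assumptions. Section 3.3 contains the main results, and Section 3.4 uses them to test the ETH.

### 3.1 Estimators with unknown margins

Let $(X_t,Y_t)$ be strictly stationary and adapted to a stationary filtration $(\mathcal F_t)$. Fix an integer $q\ge1$. Let $P$ be the law of $(X_t,Y_t)$ and $P_t$ its conditional law given $\mathcal F_{t-q}$. For i.i.d. pairs we take the natural filtration and $q=1$. For pairs of consecutive returns we take $q=2$. Define
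$$\hat Q=\frac1k\sum_{t=1}^n\delta_{(X_t,Y_t)},\qquad \bar Q=\frac1k\sum_{t=1}^nP_t,\qquad Q=\frac nkP.$$
We write $Mf=\int f\,dM$ and $M(f;A)=M(f1_A)$.

**Definition 3.1.** For a measure $M$, let
$$u_j(M)=\inf\{u:M(z_j>u)\le1\},\qquad \gamma_j(M)=M\log_+\frac{z_j}{u_j(M)},\qquad \zeta_j^M=\Big\{\frac{z_j}{u_j(M)}\Big\}^{1/\{2\gamma_j(M)\}},$$
and let $r_J(M)=\inf\{r:M(\|\zeta^M_J\|>r)\le1\}$. With $\mathcal J_1=\{123\}$ and $\mathcal J_2=\{12,13\}$, set
$$\mu_J(M)=M\{h(\zeta_J^M);\|\zeta^M_J\|>r_J(M)\},\qquad \lambda^i(M)=\sum_{J\in\mathcal J_i}|J|\,\mu_J(M).$$
We put $\lambda^i(M)=0$ if this is undefined. From now on,
$$\hat\lambda^i_n=\lambda^i(\hat Q),\qquad \bar\lambda_n^i=\lambda^i(\bar Q),\qquad \lambda_n^i=\lambda^i(Q).$$

Here $\gamma_j(\hat Q)$ is the Hill estimator. Up to a common factor, $\zeta^{\hat Q}$ is the tail-index transformation of Jiang et al. (2024, Section 3.2). As in their application, the marginal and radial thresholds use the same quantile level. We call $\bar\lambda_n^i$ the *predictable DTD*. It equals the constant $\lambda^i_n$ whenever $(X_t,Y_t)$ is independent of $\mathcal F_{t-q}$.

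### 3.2 Assumptions

Write $\zeta=\zeta^Q$, $l_j=\log\zeta_j$, $r_J=r_J(Q)$ and $\mathcal E=\{\|\zeta\|>1/2\}$. Define
$$\sigma_n^2=Q\{h(\zeta)^2;\mathcal E\},\qquad L_n=1+|\log\sigma_n|,\qquad W=\big\{|h(\zeta)|/\sigma_n+\|\zeta\|^{1/2}\big\}1_{\mathcal E}.$$
The scale $\sigma_n$ stays away from zero under asymptotic dependence and tends to zero under asymptotic independence.

**Assumption 1.** The tails of $X_t^+,Y_t^+,Y_t^-$ are regularly varying with indices $\alpha_1,\alpha_2,\alpha_3>0$. Also $k\to\infty$ and $k/n\to0$.

**Assumption 2.** There are constants $K$ and $s_*$ such that, almost surely, the restriction of $P_t$ to $\{\|(x,y)\|>e^{s_*}\}$ is a mixture of measures of the following kind. Each is carried by a ray $\{e^sv:s>s_*\}$, $\|v\|=1$, and has a density $p(s)$ whose logarithm is $K$-Lipschitz. The corresponding restriction of $P$ charges $\{x>0,y\ne0\}$.

**Assumption 3.** We have $L_n^4=o(k)$, and $(\bar Q-Q)f_n=o_P(L_n^{-2})$ for every deterministic sequence of functions with $|f_n|\le W^2$.

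Assumption 2 requires smoothness only along rays, so the angular measure may have atoms or charge the axes. Under asymptotic dependence, Assumption 3 is a weak law of large numbers with no rate. In general $L_n=O\{\log(n/k)\}$, so at most a logarithmic rate is needed. Multivariate regular variation is not assumed.

### 3.3 Linear expansion and asymptotic normality

For $\theta=(a,b)\in\mathbb R^3\times\mathbb R^3$, let
$$\zeta_j^\theta=e^{a_j}\zeta_j^{1+b_j},\qquad h_{J,\theta}=h(\zeta_J^\theta),\qquad I_{J,\theta}=1\{\|\zeta^\theta_J\|>r_J\}.$$
We omit $\theta$ when it is zero, and we write $\mathbf e=(1,1,1,0,0,0)^\top$.

**Definition 3.2 (Influence function and standard error).** Let $G_J$ and $B_J$ be the gradients at zero of $\theta\mapsto Q(h_{J,\theta}I_{J,\theta})$ and $\theta\mapsto QI_{J,\theta}$. Put
$$m_J=\frac{G_J^\top\mathbf e}{B_J^\top\mathbf e},\qquad D_J=G_J-m_JB_J.$$
Let $\xi$ be the vector with $a_j$-component $-\frac12 1\{l_j>0\}$ and $b_j$-component $(1-2l_j)1\{l_j>0\}$. Define
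$$\psi^i_n=\sum_{J\in\mathcal J_i}|J|\big\{(h_J-m_J)I_J+D_J^\top\xi\big\},\qquad \tau_{n,i}^2=Q(\psi_n^i)^2.\tag{2}$$
Obtain $\hat\psi_n^i$ by replacing $(Q,\zeta,r_J)$ with $(\hat Q,\zeta^{\hat Q},r_J(\hat Q))$, and each partial derivative with a forward difference quotient of step $k^{-1/2}$. Let $\hat\tau_{n,i}^2=\hat Q(\hat\psi_n^i)^2$.

The term $D_J^\top\xi$ accounts for the estimated margins. The next two propositions are our main results.

**Proposition 3.1 (Linear expansion).** *Under Assumptions 1–3, for $i=1,2$, we have $\bar\lambda^i_n-\lambda_n^i=o_P(\sigma_n)$ and*
$$\hat\lambda_n^i-\bar\lambda_n^i=(\hat Q-\bar Q)\psi_n^i+o_P\Big(\frac{\sigma_n+\tau_{n,i}}{\sqrt k}\Big).\tag{3}$$
*Suppose also that $(\bar Q-Q)f=O_P(k^{-1/2})$ for $f=1\{l_j>0\}$, $f=l_j^+$ and $f=I_J$, where $j=1,2,3$ and $J\in\mathcal J_i$. Then (3) also holds with $(\lambda_n^i,Q)$ in place of $(\bar\lambda_n^i,\bar Q)$.*

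The first expansion allows the Hill estimators to converge much more slowly than $k^{-1/2}$, as they may under long memory. The second reduces the weakly dependent case to a central limit theorem for a single sum.

**Proposition 3.2 (Asymptotic normality).** *Let Assumptions 1–3 hold. Fix $i\in\{1,2\}$, drop it from the notation, and suppose that*

- **(N)** $\liminf\tau_n/\sigma_n>0$;
- **(M)** $(n/k)\,\mathbb E\big[\mathbb E\{\psi_n(X_t,Y_t)\mid\mathcal F_{t-1}\}^2\big]=o(\tau_n^2)$;
- **(L)** $Q(\psi_n^2;|\psi_n|>x\sqrt k\,\tau_n)=o(\tau_n^2)$ *for every $x>0$.*

*Then*
$$\frac{\sqrt k(\hat\lambda_n-\bar\lambda_n)}{\tau_n}\xrightarrow{d}N(0,1),\qquad \frac{\hat\tau_n}{\tau_n}\xrightarrow{P}1.\tag{4}$$
*Given (N), condition (L) holds if $k\tau_n^2\to\infty$ or if $\sigma_n=o(\tau_n)$. For i.i.d. pairs satisfying (N), condition (M) is automatic, and (L) is necessary and sufficient for the normal limit in (4).*

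The centring can be replaced by $\lambda$ if $\sqrt k(\bar\lambda_n-\lambda)/\tau_n\to0$ in probability. This is the counterpart of the bias condition behind (1).

In the setting of (1), no expansion is needed. With $I$ the exceedance indicator and $\mu=Q(hI)/QI$, the centred estimator is exactly $3\hat Q\{(h-\mu)I\}/\hat QI$. Assumption 2 is the price of estimating the margins and thresholds.

Under regular variation, the limit is explicit.

**Proposition 3.3 (Joint limit of the two estimators).** *Let Assumptions 1–3 hold, and let $Z$ be balanced regularly varying after a scale and power transformation of each coordinate. Then $\lambda_n^i\to\lambda$, $r_J\to\sqrt{|J|}$ and $m_J\to\mu_J$. For $j\in J$, with $\omega=\omega^J$ and $h=h(\omega)$,*
$$D_{J,a_j}\to\mathbb E[h;\omega_j>0]-2\mu_J/|J|,$$
$$D_{J,b_j}\to\mathbb E\big[(h-2\mu_J\omega_j^2)\log(\sqrt{|J|}\,\omega_j)+h(\tfrac12-\omega_j^2);\ \omega_j>0\big].$$
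*Let $\psi^i$ be (2) with these limits inserted. If the pairs are i.i.d. and $\sqrt k(\lambda_n^i-\lambda)\to0$ for $i=1,2$, then $\sqrt k(\hat\lambda_n^1-\lambda,\hat\lambda_n^2-\lambda)$ converges to a centred normal vector with covariances $\nu(\psi^i\psi^{i'})$.*

For $|J|=2$ the first limit is zero. At rate $\sqrt k$, the second estimator is therefore affected by the estimated tail indices but not by the estimated scales.

### 3.4 Testing the Efficient Tail Hypothesis

The permutation tests of Jiang et al. (2024) reflect $Y$ about zero. The corresponding null hypothesis for a time series is the following.

**Definition 3.3.** The sequence is *conditionally symmetric* if $(X_t,Y_t)$ and $(X_t,-Y_t)$ have the same conditional law given $\mathcal F_{t-1}$.

This implies $\lambda=0$ whenever $\lambda$ exists. It allows volatility clustering and leverage effects.

**Proposition 3.4 (A test without mixing or bias conditions).** *Let Assumptions 1 and 2 hold, and let $i\in\{1,2\}$.*

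*(a) Under conditional symmetry, $\bar\lambda_n^i=0$ exactly, and (N) and (M) hold. Hence Assumption 3 and (L) imply*
$$\sqrt k\,\hat\lambda_n^i/\hat\tau_{n,i}\xrightarrow{d}N(0,1).\tag{5}$$

*(b) Suppose that the sequence is conditionally symmetric, that $(P_t)$ is ergodic, and that $P_t$ has a Lebesgue density $g_t$. Then*
$$\kappa_n=\int\mathbb E\Big|\frac1n\sum_{t=1}^ng_t(v)-\mathbb Eg_0(v)\Big|\,dv\to0.$$
*There is a constant $A$ such that (5) holds whenever $k/n\to0$ and $(n/k)^A(\kappa_n+1/n)\to0$.*

*(c) If Assumption 3 and the regular variation condition of Proposition 3.3 hold with $\lambda\ne0$, the statistic in (5) diverges in absolute value, in probability.*

By part (b), ergodicity is the only restriction on the memory, provided that the thresholds increase slowly enough.

## 4 Application to models for returns

### 4.1 Volatility models

Consider returns $R_{j,t}=v_{j,t}e^{U_t}\Omega_{j,t}$, where the shocks $(U_t,\Omega_t)$ are i.i.d. and generate $(\mathcal F_t)$. Assume that:

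- $U_t$ is independent of $\Omega_t$ and has a log-Lipschitz density;
- each $\Omega_{j,t}$ is symmetric and nonzero;
- $v_{j,t}>0$ is a fixed function of the past shocks, and $\log v_{j,t}$ is uniformly Lipschitz in $U_{t-1}$.

This class contains the stationary causal GARCH, GJR-GARCH and ARCH($\infty$) models with multivariate Student's $t$ innovations.

**Proposition 4.1.** *(a) In this model, let $(X_t,Y_t)=(\pm R_{j,t-1},R_{j',t})$ and suppose that the marginal tails are regularly varying. Then Proposition 3.4(b) applies.*

*(b) Let $(X_t,Y_t)=(e^{V_{1,t}}\varepsilon_{1,t},e^{V_{2,t}}\varepsilon_{2,t})$. Here the $\varepsilon_t$ are i.i.d. centred bivariate Student's $t$ vectors with correlation in $(-1,1)$, and $(V_t)$ is an independent stationary Gaussian sequence whose covariances at lag $m$ are $O(|m|^{-d})$ for some $d\in(0,1)$. Then Assumptions 1–3 and (M) hold for every $k$ with $k/n\to0$ and $\log^4n=o(k)$.*

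### 4.2 Independent returns

Let $R_t$ be i.i.d. with the symmetric Pareto law used by Jiang et al. (2024), so that $\mathbb P(R_t>x)=\mathbb P(R_t<-x)=(x+\sqrt2)^{-2}$ for $x\ge0$. Take $(X_t,Y_t)=(R_{t-1},R_t)$, or take i.i.d. pairs with this law.

Jiang et al. (2024) consider three tests. One is the $t$-test based on $\hat\lambda_n^1$ and the sample variance of $h$ over the exceedances. The other two flip the signs of the standardized $Y_t$ at random and recompute $\hat\lambda^1_n$ or $\hat\lambda_n^2$, reselecting the radial exceedances but keeping the standardization fixed.

**Proposition 4.2.** *If $k/n\to0$ and $\log^4n=o(k)$, then*
$$\frac{\sqrt n}{\log(n/k)}\hat\lambda_n^1\xrightarrow{d}N\Big(0,\frac1{27}\Big),\qquad \frac{\sqrt n}{\log(n/k)}\hat\lambda_n^2\xrightarrow{d}N\Big(0,\frac1{18}\Big),$$
*and (5) holds. With the margins estimated as in Definition 3.1, each of the three tests above rejects with probability tending to one at every fixed level.*

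The two tails of $Y$ are fitted separately. Extrapolating the fitted powers down to moderate values of $Y$ multiplies the Hill errors by a factor of order $\log(n/k)$. The resulting artificial asymmetry exceeds the noise that the three tests allow for. This effect is absent from simulations with known margins. It grows only logarithmically, so the proposition does not by itself overturn an empirical finding at a given threshold.

### 4.3 Hidden tail dependence

Fix $\eta\in(1/2,1)$ and consider i.i.d. pairs. With probability $1/2$, a pair has the law of Section 4.2. Otherwise it is $(\pm V,\pm V)$ with independent fair signs, where $\mathbb P(V>x)=x^{-2/\eta}$ for $x\ge1$.

**Proposition 4.3.** *Let $k/n\to0$ and $\log^4n=o(k)$. Then $\tau_{n,i}^2\asymp(k/n)^{1/\eta-1}$. Moreover, $\sqrt k\hat\lambda_n^i/\tau_{n,i}\to N(0,1)$ in distribution if and only if $k/n^{1-\eta}\to\infty$.*

Thus a continuum of intermediate rates occurs, and (L) cannot be dropped.

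## 5 Conclusion

We have obtained the limit distributions of both DTD estimators with estimated margins and thresholds. One standard error serves under asymptotic dependence, hidden dependence and independence, and the resulting test needs no mixing condition.

Some limitations remain. Assumption 2 excludes conditionally Gaussian returns. The bias vanishes under conditional symmetry, but testing the weaker hypothesis $\lambda=0$ still requires a bias condition. Finally, our results concern a fixed pair of assets, and extending them to a growing number of pairs is a natural next step.

## Appendix A Proofs

Throughout, $n$ is large and is dropped from subscripts. The constants $c,C>0$ may change from line to line, but do not depend on $n$, on $\theta$ or on the ray. We write $h=h(\zeta)$ and $\Delta=\hat Q-\bar Q$.

### A.1 Preliminary results

Put $\beta_j=1/\{2\gamma_j(Q)\}$. Karamata's theorem and Potter's bounds (Resnick, 2007, Chapter 2) give $\beta_j\to\alpha_j/2$ and
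$$Q(\zeta_j>x)\to x^{-2},\qquad Q(\zeta_j>x)\le Cx^{-3/2}\quad(x\ge1/4).\tag{6}$$
Hence $QW^2\le C$. Under Assumption 3, also $\bar QW^2\le C$ with probability tending to one. Note that $W\ge2^{-1/2}$ on $\mathcal E$, so $W\le CW^2$.

The set $\mathcal E$ lies in the region covered by Assumption 2. Therefore $r_{\{j\}}=1$, $QI_J=1$ and $Ql_j^+=1/2$. At most two coordinates of $\zeta$ are nonzero, so $\limsup Q(\|\zeta\|>3)\le2/3$. It follows that
$$1\le r_J\le3,\qquad Q(r_J<\|\zeta_J\|\le3)\ge1/4.\tag{7}$$

To bound $\sigma$ from below, choose a compact set $F\subset\{x>0,y\neq0,\|(x,y)\|>e^{s_*}\}$ with $P(F)>0$. Let $T=C\max_ju_j(Q)$, which is at most a power of $n/k$. Then $P(TF)\ge T^{-K}P(F)$. On $TF$, both nonzero coordinates of $\zeta$ lie in $[1,T^C]$, so $|h|\ge T^{-C}/2$. Consequently
$$\sigma\ge(k/n)^C,\qquad L=O\{\log(n/k)\}.\tag{8}$$

On a ray, each finite $l_j$ equals $\beta_js$ plus a constant. Where $h\ne0$, we have $|h|=1/\{2\cosh(l_1-l_j)\}$ with $j=2$ or $3$. Thus $\log p$, $\log|h|$ and $\log W$ are Lipschitz in $s$ within $\mathcal E$, uniformly over rays. We call this property *comparability*. In particular, $l_j$ has under $Q$ a uniformly log-Lipschitz density on $(-\log2,\infty)$. By (6), this density is bounded and its value at zero tends to $2$.

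Let $J$ be a singleton or belong to $\mathcal J_1\cup\mathcal J_2$. We study the functions $f_\theta=w_\theta I_{J,\theta}$, where
$$w_\theta=1,\qquad\text{or}\qquad w_\theta=h_{J,\theta}/\sigma,\qquad\text{or}\qquad w_\theta=\log\zeta_j^\theta\ \text{ with }J=\{j\}.$$
In the following lemmas, $|\theta|\le\epsilon$, where $\epsilon=\epsilon_n>0$ is deterministic and $\epsilon L^2\to0$.

**Lemma A.1.** *On $\{\|\zeta_J\|>1/2\}$, we have $|\nabla^d_\theta w_\theta|\le CL^dW$ for $d=0,1,2$, and $|\partial_sw_0|\le CW$.*

*Proof.* Only the bound on the $\theta$-derivatives of $h_{J,\theta}$ needs an argument. If $h_J=0$, then $h_{J,\theta}=0$ for all $\theta$. Otherwise let $1$ and $j$ index the nonzero coordinates, and put $\Lambda=1+|l_1|+|l_j|$. The first two derivatives of $1/\cosh$ are bounded in modulus by $1/\cosh$. Hence
$$|\nabla^dh_{J,\theta}|\le C\Lambda^de^{2\epsilon\Lambda}|h|.\tag{9}$$
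If $\Lambda\le8L$, this is at most $CL^d|h|$.

Suppose that $\Lambda>8L$. Since $\max(l_1,l_j)\ge-C$, we have $\Lambda\le C+2\log\|\zeta\|+|l_1-l_j|$. Therefore
$$|h|\le e^{-|l_1-l_j|/4}\le Ce^{-\Lambda/4}\|\zeta\|^{1/2}.$$
Then (9) is at most $Ce^{-\Lambda/8}\|\zeta\|^{1/2}\le C\sigma\|\zeta\|^{1/2}$, because $e^{-L}\le\sigma$. ∎

Next consider a ray on which $\zeta_J\ne0$, and let $\rho(s,\theta)=\log(\|\zeta_J^\theta\|/r_J)$. We have $c\le\partial_s\rho\le C$, so $\rho(\cdot,\theta)$ has a unique zero $S(\theta)$, and $I_{J,\theta}=1\{s>S(\theta)\}$. For $|s-S(0)|\le1$, the first and second derivatives of $\rho$ are uniformly bounded, because $x|\log x|^d$ is bounded on bounded intervals. It follows that
$$|S(\theta)-S(\theta')|\le C|\theta-\theta'|,\qquad -\nabla S(\theta)=\phi\{S(\theta),\theta\},\qquad \phi=\nabla_\theta\rho/\partial_s\rho.$$
On this region, $\phi$ is bounded and Lipschitz, and $\phi^\top\mathbf e\ge c$. By (7), every $f_\theta$ vanishes outside $\{\|\zeta_J\|>1/2\}$. On rays with $\zeta_J=0$, all $f_\theta$ vanish, and we set $S=\infty$.

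**Lemma A.2.** *Let $\dot f$ be the gradient of $Qf_\theta$ at zero. Then $\sup_{|\theta|\le\epsilon}|\nabla\bar Qf_\theta-\dot f|=o_P(1)$. Moreover,*
$$|\dot f|\le CL,\quad |B_J|\le C,\quad B_J^\top\mathbf e\ge c,\quad |G_J^\top\mathbf e|+|m_J|\le C\sigma,\quad D_J=Q(I_J\nabla h_{J,0})+O(\sigma).\tag{10}$$

*Proof.* On $\mathcal E$, each $M\in\{Q,\bar Q\}$ is a mixture of ray measures. Call its mixing measure $\pi$. By Lemma A.1 and comparability, we may differentiate under the integral:
$$\nabla Mf_\theta=\int\Big[\int_{S(\theta)}^\infty\nabla w_\theta\,p\,ds+(w_\theta\phi\,p)\{S(\theta)\}\Big]d\pi.\tag{11}$$
Replacing $\theta$ by zero in the first term changes it by $O(\epsilon L^2)MW^2$.

Now let $\epsilon\le\delta\le1$. The boundary term on a ray differs from the average of $w_0\phi(\cdot,0)p$ over $[S(0),S(0)+\delta]$ by at most $C(\epsilon L+\delta)(Wp)\{S(0)\}$. By comparability, $\int(Wp)\{S(0)\}\,d\pi\le CMW^2$. Hence
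$$\nabla Mf_\theta=MF_\delta+O(\epsilon L^2+\delta)MW^2,\tag{12}$$
where
$$F_\delta=I_J\nabla w_0+\delta^{-1}w_0\,\phi(\cdot,0)\,1\{0<s-S(0)\le\delta\}.$$
The function $F_\delta$ is deterministic and bounded by $C(L+1/\delta)W^2$. Assumption 3 therefore gives $(\bar Q-Q)F_\delta=o_P(1)$ for fixed $\delta$. Letting $\delta\downarrow0$ proves the first claim.

The bounds in (10) follow from (11). We use that the boundary term is $O(1)$, that $\mathbf e^\top\nabla h_{J,\theta}=0$, and that comparability and (7) give $\int p\{S(0)\}\,d\pi\ge c$ for $M=Q$. ∎

The sum $k\Delta g$ splits into $q$ martingales, one for each residue class of $t$ modulo $q$. Their predictable variances add up to at most $k\bar Qg^2$. In particular,
$$\mathbb E(\Delta g)^2\le(q/k)\,Qg^2.\tag{13}$$

**Lemma A.3.** $\sup_{|\theta|\le\epsilon}|\Delta(f_\theta-f_0)|=O_P(L\sqrt{\epsilon/k})=o_P(k^{-1/2})$.

*Proof.* If $|\theta'-\theta|\le\delta\le2\epsilon$, then Lemma A.1 gives
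$$|f_{\theta'}-f_\theta|\le H_{\theta,\delta}:=CW\big[L\delta+1\{|s-S(\theta)|\le C\delta\}\big].$$
By comparability and $L^2\delta\le1$, for $M\in\{Q,\bar Q\}$,
$$MH_{\theta,\delta}^2\le C\delta\,MW^2,\qquad M(WH_{\theta,\delta})\le CL\delta\,MW^2.\tag{14}$$

Let $\delta_i=4^{-i}\epsilon$. For $i\ge1$, take a $\delta_i$-net of the ball with at most $C^i$ points, and let $\theta_i$ be a point of this net nearest to $\theta$. Put $\theta_0=0$, $T_0=\infty$, and $T_i=\sqrt{k\delta_i}$ for $i\ge1$. Telescoping gives
$$f_\theta-f_0=\sum_{i\ge1}(f_{\theta_i}-f_{\theta_{i-1}})1\{W\le T_i\}+\sum_{i\ge0}(f_\theta-f_{\theta_i})1\{T_{i+1}<W\le T_i\}.$$
Both sums are finite, since $W\ge2^{-1/2}$ on $\mathcal E$.

The $i$th term of the second sum is bounded in modulus by $H_i=H_{\theta_i,\delta_i}1\{T_{i+1}<W\le T_i\}$. Its $\Delta$-integral is thus at most $|\Delta H_i|+2\bar QH_i$ in modulus. By (14),
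$$MH_i\le M(WH_{\theta_i,\delta_i})/T_{i+1}\le CL\sqrt{\delta_i/k}\;MW^2.$$
This shows that $\sum_i\bar QH_i$ is $O_P(L\sqrt{\epsilon/k})$, uniformly in $\theta$. The same holds for $\Delta H_0$, since $H_0$ does not depend on $\theta$ and $\mathbb E|\Delta H_0|\le2QH_0$.

For $i\ge1$, let $g$ be $H_i$ or the $i$th term of the first sum. As $\theta$ varies, there are at most $C^i$ such functions. They satisfy $|g|\le CT_i$ and, on the event $\{\bar QW^2\le C\}$, also $k\bar Qg^2\le CT_i^2$.

We use the inequality of Freedman (1975). For a martingale with increments bounded by $b$, the probability that it exceeds $y$ in modulus while its predictable variance is at most $v$ is at most $2\exp[-y^2/\{2(v+by)\}]$. Apply this to each residue class. For $x\ge1$, the probability that $\bar QW^2\le C$ and $k|\Delta g|>xiT_i$ for some $i$ and $g$ is at most $\sum_{i\ge1}C^ie^{-cxi}$. This tends to zero as $x\to\infty$. Since $\sum_{i\ge1}iT_i/k\le C\sqrt{\epsilon/k}$, the lemma follows. ∎

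Lemmas A.2 and A.3 imply that, for random $\theta,\theta'=o_P(L^{-2})$,
$$\hat Qf_\theta-\bar Qf_{\theta'}=\Delta f_0+\{\dot f+o_P(1)\}^\top(\theta-\theta')+o_P(k^{-1/2}),\tag{15}$$
$$\bar Qf_\theta-Qf_0=(\bar Q-Q)f_0+\{\dot f+o_P(1)\}^\top\theta.\tag{16}$$

### A.2 Proof of Proposition 3.1

*Step 1: consistency.* Let $M\in\{\hat Q,\bar Q\}$. By Assumption 3 and (13), we can choose $\epsilon=o(L^{-2})$ such that $k^{-1/2}=o(\epsilon)$ and $(M-Q)f_0=o_P(\epsilon)$ for each of our finitely many families.

By (15) and (16), $M(l_j>\pm\epsilon)=1\mp\{2+o_P(1)\}\epsilon$. By monotonicity, the value $l_j^*$ of $l_j$ at $z_j=u_j(M)$ is $O_P(\epsilon)$. The same expansions give $g_j:=M(l_j-l_j^*)^+=1/2+O_P(\epsilon)$. Since $\log\zeta_j^M=(l_j-l_j^*)/(2g_j)$, we have $\zeta^M=\zeta^{\theta(M)}$ with $\theta(M)=O_P(\epsilon)$.

Multiplying $r_J$ by $e^x$ has the same effect on $I_{J,\theta}$ as replacing $\theta$ by $\theta-x\mathbf e$. Because $|B_J|\le C$ and $B_J^\top\mathbf e\ge c$, monotonicity gives $\log\{r_J(M)/r_J\}=O_P(\epsilon)$. Put
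$$\vartheta(M)=\theta(M)-\mathbf e\log\{r_J(M)/r_J\}.$$
Then $\mu_J(M)=M(h_{J,\vartheta(M)}I_{J,\vartheta(M)})$. We use hats and bars for the values of $\theta$ and $\vartheta$ at $\hat Q$ and $\bar Q$.

*Step 2: the margins.* With probability tending to one,
$$M\log_+\zeta_j^{\theta(M)}=\tfrac12,\qquad MI_{\{j\},\theta(M)}=1,\qquad MI_{J,\vartheta(M)}=1.\tag{17}$$
For $\bar Q$ these equations are exact, by continuity. For $\hat Q$, the last two hold up to a jump of $\theta\mapsto\hat Qf_\theta$. Such jumps are uniformly $o_P(k^{-1/2})$ by Lemma A.3.

The first two equations have gradients $(1,1/2)$ and $(2+o(1),0)$ in $(a_j,b_j)$. Applying (15) and inverting this $2\times2$ system yields
$$\hat\theta-\bar\theta=\Delta\xi+o_P(k^{-1/2}).\tag{18}$$

*Step 3: the estimator.* The third equation in (17) and (15) give
$$0=\Delta I_J+\{B_J+o_P(1)\}^\top(\hat\vartheta-\bar\vartheta)+o_P(k^{-1/2}).\tag{19}$$
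By (10) and (18), it follows that $\hat\vartheta-\bar\vartheta=O_P(k^{-1/2})$. Applying (15) with $w_\theta=h_{J,\theta}/\sigma$ now gives
$$\mu_J(\hat Q)-\mu_J(\bar Q)=\Delta(h_JI_J)+G_J^\top(\hat\vartheta-\bar\vartheta)+o_P(\sigma/\sqrt k).$$
Subtract $m_J$ times (19), use $D_J^\top\mathbf e=0$, and sum over $J$. With $D=\sum_{J\in\mathcal J_i}|J|D_J$, equation (18) yields
$$\hat\lambda-\bar\lambda=\Delta\psi+o_P\{(\sigma+|D|)/\sqrt k\}.$$

It remains to show that
$$|D|\le C(\sigma+\tau).\tag{20}$$
Along subsequences on which $\sigma$ is bounded below, this follows from $|D|\le C\sigma L$. Suppose instead that $\sigma\to0$. For $j=2,3$ and every $T>1$,
$$Q(\zeta_1>1,\zeta_j>1)\le Q(\|\zeta\|>T)+4T^2\sigma^2,$$
so the left side tends to zero. Together with (6), this gives
$$Q\xi\xi^\top\to\operatorname{diag}(\tfrac14,\tfrac14,\tfrac14,1,1,1).\tag{21}$$
Since $Q(\psi-D^\top\xi)^2\le C\sigma^2$, we obtain (20), and hence (3).

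*Step 4: the centring.* Equation (16), with $|\dot f|\le CL$ and $\bar\vartheta=o_P(L^{-2})$, gives $\bar\lambda^i_n-\lambda^i_n=o_P(\sigma)$. Under the additional hypothesis, repeat Steps 2 and 3 with (16) in place of (15). This gives
$$\bar\lambda_n^i-\lambda_n^i=(\bar Q-Q)\psi+o_P\{(\sigma+\tau)/\sqrt k\}.$$
Adding this to (3) completes the proof. ∎

### A.3 Proof of Proposition 3.2

*The sum of squares.* Since $\psi^2\le C\sigma^2L^2W^2$, Assumption 3 gives $\bar Q\psi^2=\tau^2+o_P(\sigma^2)$. Split $\psi^2$ according to whether $|\psi|>x\sqrt k\tau$. The $\Delta$-integral of the upper part is $o(\tau^2)$ in mean, by (L). That of the lower part has second moment at most $qx^2\tau^4$, by (13). Letting $x\downarrow0$ and using (N), we get
$$\hat Q\psi^2/\tau^2\xrightarrow{P}1.\tag{22}$$

*The normal limit.* Write $\psi_t=\psi(X_t,Y_t)$, $e_t=\mathbb E(\psi_t\mid\mathcal F_{t-1})$ and $d_t=(\psi_t-e_t)/(\sqrt k\tau)$. As in (13),
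$$\mathbb E\Big\{\sum_t(e_t-P_t\psi)\Big\}^2\le qn\,\mathbb Ee_0^2=o(k\tau^2).$$
Thus $\sqrt k\Delta\psi/\tau=\sum_td_t+o_P(1)$. By (L), (M) and (22), the martingale differences $d_t$ satisfy $\mathbb E\max_td_t^2\to0$ and $\sum_td_t^2\to1$ in probability. These two conditions imply $\sum_td_t\to N(0,1)$ in distribution (McLeish, 1974). Proposition 3.1 and (N) give the first limit in (4).

*The standard error.* A perturbation $\theta'$ of size $k^{-1/2}$ applied to $\zeta^{\hat\theta}$ produces $\zeta^{\theta''}$, where $\theta''=\hat\theta+\theta'+O(k^{-1/2}|\hat\theta|)$. By (15), each forward difference quotient therefore equals the corresponding component of $\dot f$ up to $O_P(L|\hat\theta|)+o_P(1)=o_P(1)$. Hence
$$\hat G_J=G_J+o_P(\sigma),\qquad \hat B_J=B_J+o_P(1).$$
By (10), the errors in $\hat m_J$ and $\hat D_J$ are $o_P(\sigma)$.

The function $\psi$ is a linear combination of the functions $f_0$, with coefficients $O(\sigma L)$. By (14), $\hat Q\sup_{|\theta|\le\epsilon}(f_\theta-f_0)^2=O_P(\epsilon)$. Choose $\epsilon=o(L^{-2})$ so that the ball contains $\hat\theta$ and each $\hat\vartheta$ with probability tending to one. Then
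$$\hat Q(\hat\psi-\psi)^2=o_P(\sigma^2)+O_P(\epsilon L^2\sigma^2)=o_P(\sigma^2).\tag{23}$$
This step uses only Assumptions 1–3. With (22) and (N), it proves $\hat\tau/\tau\to1$.

*The sufficient conditions.* By (20) and (N),
$$|\psi|\le C|h|1_{\mathcal E}+C\tau(1+\log_+\|\zeta\|)1_{\mathcal E}.$$
It suffices to verify (L) for each summand. The second, divided by $\tau$, has a bounded fourth $Q$-moment, and so satisfies (L). The first is bounded and has second $Q$-moment $O(\sigma^2)$. It therefore satisfies (L) if $k\tau^2\to\infty$ or $\sigma=o(\tau)$.

For i.i.d. pairs, $(n/k)(P\psi)^2\le\tau^2P(\mathcal E)=o(\tau^2)$, which is (M). The $d_t$ are then i.i.d. within each row, with total variance tending to one. Feller's converse to Lindeberg's theorem gives the necessity of (L). ∎

### A.4 Proof of Proposition 3.3

The vector $\zeta$ is invariant under scale and power transformations of the coordinates, so $Q(\zeta\in\cdot)\to\nu$ vaguely. We have $\nu(\|\zeta_J\|>r)=|J|r^{-2}$. Hence $r_J\to\sqrt{|J|}$, $\lambda_n^i\to\lambda$ and $\sigma^2\to\nu(h^2;\mathcal E)$. If the last limit is zero, then all the claimed limits of $m_J$ and $D_J$ are zero, and they follow from (10).

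Otherwise $L$ is bounded. For fixed small $\theta$, $Qf_\theta$ converges to the corresponding $\nu$-integral. By (12), difference quotients of $Qf_\theta$ with step $\epsilon$ differ from $\dot f$ by $O(\epsilon)$. Letting $\epsilon\to0$ slowly shows that $G_J$ and $B_J$ converge to the gradients computed under $\nu$.

Under $\nu$, write $\zeta_J=\sqrt{|J|}e^\rho\omega$. The variable $\rho$ has density $2e^{-2\rho}$, independently of $\omega$. Put $t_j=\log(\sqrt{|J|}\omega_j)$ and $\dot h_j=h(1-2\omega_j^2)1\{\omega_j>0\}$, which is the derivative of $h$ in $a_j$. The $(a_j,b_j)$-components of the limits of $B_J$ and $G_J$ are, respectively,
$$2\mathbb E[\omega_j^2(1,t_j)]\qquad\text{and}\qquad \mathbb E[\dot h_j(1,t_j+\tfrac12)]+2\mathbb E[h\omega_j^2(1,t_j)].$$
Since $\sum_j\dot h_j=0$ and $\mathbb E\omega_j^2=1/|J|$, the stated formulas follow.

Finally, (6) gives $Q(\psi_n^i)^4\le C$ and $Q(\psi_n^i\psi_n^{i'})\to\nu(\psi^i\psi^{i'})$. The joint limit follows from (3) and Lyapunov's theorem. ∎

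### A.5 Proof of Proposition 3.4

*(a)* Both $\bar Q$ and $Q$ are invariant under $y\mapsto-y$. This reflection exchanges coordinates 2 and 3 and changes the sign of $h$. Hence $\bar\lambda=0$, and $\psi$ is odd in $y$. The conditional expectation in (M) is therefore zero.

To prove (N), let $J=123$ if $i=1$ and $J=12$ if $i=2$. Symmetry gives $m_{123}=0$ and $m_{13}=-m_{12}$. So there are numbers $A_0,A_1$ such that, on $\{y>0\}$,
$$\psi=|J|\big(h-m_J1\{\zeta_1\le r_J\}\big)I_J+(A_0+A_1l_2)1\{l_2>0\}.$$
Suppose that $\tau=o(\sigma)$ along a subsequence.

Let $F=\{l_2>0,I_J=0\}$. Since $Q(l_2>0)=QI_J=1$,
$$Q(F)\ge Q(I_J;y\le0)\ge\tfrac12Q(\zeta_1>3)\ge c.$$
On $F$, we have $\psi=A_0+A_1l_2$. The laws of $l_2$ on $(0,\infty)$ are tight and have bounded densities, so $Q(\psi^2;F)\ge c(A_0^2+A_1^2)$. Thus $A_0,A_1=o(\sigma)$, and
$$Q\big\{(h-m_J1\{\zeta_1\le r_J\})^2I_J;\ y>0\big\}=o(\sigma^2).\tag{24}$$

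We next show that $m_J=o(\sigma)$ when $J=12$. For fixed $\delta\in(0,1)$, define the positive measure
$$\Gamma g=\delta^{-1}Q\{g\,\phi(\cdot,0)^\top\mathbf e;\ 0<s-S(0)\le\delta\}.$$
By (12) and the definition of $m_J$, we have $\Gamma(h_J-m_J)=O(\delta\sigma)$. By (24) and the Cauchy–Schwarz inequality, $\Gamma(h_J-m_J1\{y>0,\zeta_1\le r_J\})=o(\sigma)$. Subtracting gives
$$|m_J|\,\Gamma(y\le0)\le C\delta\sigma+o(\sigma).$$
By comparability, $\Gamma(y\le0)\ge cQ(3<\zeta_1\le4,y\le0)\ge c$, uniformly in $\delta$. Letting $\delta\downarrow0$ shows that $m_J=o(\sigma)$.

For both values of $i$, (24) now gives $Q(h^2I_J;y>0)=o(\sigma^2)$. But symmetry, comparability and (7) imply
$$\sigma^2=2Q(h^2;\mathcal E,y>0)\le CQ(h^2;\|\zeta\|>3,y>0)\le CQ(h^2I_J;y>0).$$
This contradiction proves (N).

*(b)* The integrand in $\kappa_n$ tends to zero for almost every $v$, by the $L^1$ ergodic theorem. It is dominated by $2\mathbb Eg_0(v)$, so $\kappa_n\to0$.

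Let $|f|\le W^2$ and $T=\max(\sigma^{-2},n/k)$. We have $|f|\le CT$ where $\|\zeta\|\le T$, and $|f|\le C\|\zeta\|$ elsewhere. By (6),
$$\mathbb E|(\bar Q-Q)f|\le CT(n/k)\kappa_n+CT^{-1/2}.$$
By (8), this is $o(L^{-2})$ if $A$ is large enough. For large $A$, (8) also gives $L^4=o(k)$ and $k\sigma^2\to\infty$. Hence Assumption 3 and (L) hold, and part (a) applies.

*(c)* We have $\tau\le C\sigma L=O(1)$, so (23) gives $\hat\tau=O_P(1)$. Propositions 3.1 and 3.3 and (13) give $\hat\lambda\to\lambda$ in probability. ∎

### A.6 Proof of Proposition 4.1

*(a)* Take $q=2$, and let $g$ be the density of $U_t$. Condition on $\mathcal F_{t-2}$, $\Omega_{t-1}$ and $\Omega_t$. The signs of $X_t$ and $Y_t$ are then fixed. The pair $(\log|X_t|,\log|Y_t|)$ has a density $g(a-a_0)g\{b-F(a)\}$, where $F$ is uniformly Lipschitz. This density is uniformly log-Lipschitz, and rays correspond to lines with direction $(1,1)$. So Assumption 2 holds, and $P_t$ has a Lebesgue density.

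Conditional symmetry follows from the symmetry of $\Omega_{j',t}$. The sequence $(P_t)$ is ergodic because it is a stationary function of i.i.d. shocks.

*(b)* Take $q=1$, and let $\mathcal F_t$ be generated by the whole sequence $V$ and by $\varepsilon_s$, $s\le t$. Assumption 1 follows from Breiman's lemma. In logarithmic coordinates, the Student density is log-Lipschitz on each quadrant. This gives Assumption 2 and the bound
$$|P_tf|\le Ce^{C\|V_t\|}P|f|.$$
In particular, $(n/k)\mathbb E(P_t\psi)^2\le C\tau^2P(\mathcal E)$, which is (M).

The maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation (Kolmogorov and Rozanov, 1960). Since $P_tf$ is a function of $V_t$, it follows that $\operatorname{Var}(\bar Qf)\le Cn^{-d}(Q|f|)^2$. With (8), this proves Assumption 3. ∎

### A.7 Proof of Proposition 4.2

Here $\bar Q=Q$, the density of $\log|R_t|$ is log-Lipschitz, and conditional symmetry holds. So Assumptions 1–3 are satisfied. The three margins share $u=u_j(Q)\sim\sqrt{n/k}$ and $\beta=1+O(1/u)$. Under $P$, each $\zeta_j$ is distributed as $(R^+/u)^\beta$.

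*The scale.* On $\mathcal E$, the larger coordinate exceeds $1/4$, and $|h|$ is at most four times the smaller one. By independence,
$$\sigma^2\le CP(\zeta_1^2\wedge1)=O(u^{-2}\log u).$$

*The coefficients.* By (10), the $a$-components of $D$ are $O(\sigma)$. By symmetry, $D_{b_1}=0$ and $D_{b_3}=-D_{b_2}$. For $J=123$ or $12$, and with $\omega=\zeta/\|\zeta\|$,
$$D_{J,b_2}=Q\{h(1-2\omega_2^2)\,l_2\,I_J;\ y>0\}+O(\sigma).$$
Where $\zeta_2>\zeta_1$, the integrand is at most $C\zeta_11\{\zeta_2>1/2\}$ in modulus, which contributes $O(1/u)$.

Where $\zeta_2\le\zeta_1$, the integrand equals $\chi\,\zeta_2l_2/\zeta_1$. Here $|\chi|\le1\{\zeta_1>1/2\}$, and $\chi\to1\{\zeta_1>r_J\}$ as $\zeta_2\to0$, for $\zeta_1\neq r_J$. Moreover, $(u/\log u)\zeta_2l_2\to-Y^+$ in $L^1(P)$, by domination with $C(1+|Y|^{3/2})$. Using independence, $\mathbb EY^+=2^{-1/2}$ and $r_J\to\sqrt{|J|}$, we obtain
$$D_{J,b_2}\sim-\frac{\log u}{\sqrt2\,u}\int_{\sqrt{|J|}}^\infty2x^{-4}\,dx=-\frac{\sqrt2}{3|J|^{3/2}}\,\frac{\log u}u.$$
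By (21),
$$\tau^2\sim2|J|^2D_{J,b_2}^2\sim\frac1{9|J|}\,\frac kn\log^2\frac nk.$$
Thus $\sigma=o(\tau)$, so (L) holds. Propositions 3.2 and 3.4 give the two limits and (5).

*The $t$-test.* By Lemma A.1, the sample variance of the summands is $O_P(\sigma^2\hat QW^2)=O_P(\sigma^2)$. Since $\tau/\sigma\to\infty$, the $t$-statistic diverges in absolute value.

*The permutation tests.* We show that each flipped estimator is $O_P(\sigma/\sqrt k)$, jointly over the data and the signs. For $i=1$, the exceedances do not change. The flipped estimator then has conditional mean zero and conditional variance $O_P(\sigma^2/k)$.

For $i=2$, let $N_\pm(r)$ be $1/k$ times the number of radial exceedances of $r$ in the flipped sample, for $J=12$ and $J=13$ respectively. Let $A_\pm(r)$ be $1/k$ times the corresponding sum of $|h|$. The flipped estimator is $2\{A_+(r_+)-A_-(r_-)\}$, where $r_\pm$ are the reselected thresholds.

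Given the data, $N_+$ and $N_-$ have a common mean $N_0$, and $A_+$ and $A_-$ have a common mean $A_0$. These means are the averages of the unflipped quantities for $J=12$ and $J=13$. Order the observations by their standardized radius or by their standardized first coordinate. Kolmogorov's maximal inequality then gives, uniformly in $r\ge3/4$,
$$N_\pm(r)-N_0(r)=O_P(k^{-1/2}),\qquad A_\pm(r)-A_0(r)=O_P(\sigma/\sqrt k).$$
We have $\hat\theta=O_P(k^{-1/2})$ and $r_{12}=r_{13}$. Hence (15), $B_J^\top\mathbf e\ge c$ and monotonicity give $\log(r_\pm/r_{12})=O_P(k^{-1/2})$. Then (15) and $G_J^\top\mathbf e=O(\sigma)$ give $A_0(r_+)-A_0(r_-)=O_P(\sigma/\sqrt k)$, as required.

The observed estimator is $\tau/\sqrt k$ times an asymptotically standard normal variable. The probability that a flipped estimator exceeds it in modulus therefore tends to zero. This probability is the expected p-value, for any number of random flips. So the p-value tends to zero in probability. ∎

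### A.8 Proof of Proposition 4.3

Assumptions 1–3 and conditional symmetry hold. The margins share $u\asymp\sqrt{n/k}$ and $\beta=1+O(u^{-c})$. The part of $\mathcal E$ on the diagonals $\{x=|y|\}$ has $Q$-mass $\pi_n\asymp(k/n)^{1/\eta-1}$, and $|h|=1/2$ there. As in Section A.7, the independent component contributes $O(u^{-2}\log u)=o(\pi_n)$ to $\sigma^2$. Hence $\sigma^2\asymp\pi_n$.

By (9), (11) and comparability,
$$|G_J|\le CQ(|h|\Lambda;\mathcal E)=O(\pi_n+u^{-1}\log u)=o(\sigma).$$
So $m_J$ and $D_J$ are $o(\sigma)$. Up to $o(\sigma)$ in $L^2(Q)$, the function $\psi$ therefore equals $\pm|J|/2$ on the exceedances lying on these diagonals, and zero elsewhere.

It follows that $\tau^2\asymp\pi_n$, and that (L) holds if and only if $k\pi_n\to\infty$. This is equivalent to $k/n^{1-\eta}\to\infty$. Proposition 3.2 completes the proof. ∎
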